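# Identification of several populations from the cumulative distribution function of the first $k$ order statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many of the smallest order statistics of an unlabeled sample are needed for their joint distribution to determine the $N$ populations behind it. For arbitrary distributions with a common right endpoint, the worst case requires exactly $2N-1$. For continuous distributions it requires exactly $N$, even if the densities are infinitely differentiable. For analytic distributions the answer drops to between $\sqrt N$ and $\sqrt{8N}$.

## 1 INTRODUCTION

A life test stopped at the $k$-th failure records only the $k$ smallest observations. So does a procurement auction that publishes only its lowest bids. When the observations come from several populations and carry no labels, it is not clear that such records determine the populations, however often the experiment is repeated.

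Glueck et al. (2007) used the permanent formula of Bapat and Beg (1989) to compute the joint distribution function of $k$ order statistics from $N$ populations. For two populations, the cost of their formula is polynomial when $k$ is fixed. Later algorithms are due to von Schroeder and Dickhaus (2018) and Galgana et al. (2021). We consider the inverse question: how small can $k$ be before this distribution function stops determining the populations?

With one population, a single order statistic is enough. With several populations, identification from a single order statistic relies on labels (Athey and Haile, 2002). Without labels, Lamy (2012) obtained identification from the complete set of order statistics by factoring a polynomial; see also the work of Al-Najjar and Uhlig reported in Section 6 of arXiv:2612.15757. Luo and Xiao (2023) need only a few order statistics, but in their model the whole sample comes from one hidden population.

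The closest counting results concern mixtures. Groups of $2N-1$ observations from a common component are necessary and sufficient to identify a mixture with $N$ components (Teicher, 1963; Vandermeulen and Scott, 2019). Our result for arbitrary distributions adapts their moment argument.

We show that regularity of the populations lowers the threshold from $2N-1$. Continuity lowers it to exactly $N$, and analyticity lowers it to order $\sqrt N$. In particular, the first $\lfloor\sqrt{8m}\rfloor$ order statistics of $m\ge 8$ independent variables with analytic distributions on a common interval identify all $m$ distributions. No parametric, rank, or genericity assumption is made. We do not determine the best constant in front of $\sqrt N$.

## 2 NOTATION AND PRELIMINARIES

A *population* is a distribution on $(0,\infty)$ with unbounded support. We describe it by its survival function $S(x)=\Pr(X>x)$, so that $S(0)=1$ and $S>0$. It is *continuous* if $S$ is continuous, and *analytic* if $S$ is real analytic on $(0,\infty)$. A monotone change of variable extends the results to any common interval and to the last $k$ order statistics.

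A *sample* consists of $m\ge k$ independent variables, with order statistics $Y_1\le\dots\le Y_m$. Two samples of the same size are *$k$-equivalent* if they have the same joint distribution function $F_{Y_1,\dots,Y_k}$. They are *equal* if they use the same populations with the same multiplicities.

Given two samples of the same size, let $S_1,\dots,S_n$ be the populations whose multiplicities differ. Let $c_i\ne0$ be the multiplicity of $S_i$ in the first sample minus its multiplicity in the second. Then
$$\sum_i c_i=0,\tag{1}$$
and the samples are equal exactly when $n=0$.

Let $\kappa(N)$ be the least $k$ such that any two $k$-equivalent samples, each from at most $N$ populations, are equal. Define $\kappa_c(N)$ and $\kappa_a(N)$ in the same way for continuous and for analytic populations. All three equal $1$ when $N=1$, so we assume $N\ge2$.

For a finite-dimensional space $V$ of functions, $\mathbb P(V)$ is the projective space of lines in $V$, and $\varepsilon_x$ is evaluation at $x$. A *form* is a homogeneous polynomial on $V$. Distinct populations give distinct points of $\mathbb P(V)$, because $S(0)=1$. A finite set is *independent in degree $d$* if, for each of its points, some form of degree $d$ is nonzero at that point and zero at all the others.

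We need two known facts about finite sets. For the first, compare Eisenbud et al. (1996).

**Theorem 1.** *Let $d\ge1$. A set of at most $2d+1$ points, no $d+2$ of which are collinear, is independent in degree $d$.*

**Proof.** Fix a point $p$ of the set. Group the other points by the line that joins them to $p$, and list them group by group. Each group has at most $d$ members, so the points in positions $i$ and $i+d$ are not collinear with $p$. For $i=1,\dots,d$, choose a linear form that is nonzero at $p$ and vanishes at whichever of these two points exist. The product of these forms is the required form. ∎

The second fact follows from theorems of Macaulay and of Bigatti et al. (1994), both surveyed by Migliore (2005).

**Theorem 2.** *Let $Z$ be a set of $n$ points spanning a complex projective space. There is an integer $j$, with $1\le j\le\sqrt{4n+1}-1$, for which the common zero set $W$ of the forms of degree $j$ vanishing on $Z$ has the following properties.*

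*(a) $W$ has dimension at most one, and its curves have total degree at most $j$.*

*(b) For $d\ge j-1$, every global section of $\mathcal O_W(d)$ is the restriction of a form of degree $d$.*

**Proof.** Let $h(t)$ be the dimension of the space of forms of degree $t$ modulo those vanishing on $Z$, and put $\delta(t)=h(t)-h(t-1)$. Then $\delta(0)=1$, $\delta\ge0$, and $\sum_t\delta(t)=n$. By Macaulay's theorem, $\delta(t)\le t$ implies $\delta(t+1)\le\delta(t)$.

Let $j$ be the least integer with $\delta(j)=\delta(j+1)\le j$. For $t<j$, either $\delta(t)\ge t+1$, or $\delta$ decreases strictly from $t$ to $j$. Hence
$$n\ge\sum_{t=0}^{j-1}\min(t+1,\,j-t)=\left\lfloor\frac{(j+1)^2}{4}\right\rfloor,$$
which gives the bound on $j$.

Suppose that $s=\delta(j)>0$. Theorem 3.6 of Bigatti et al. (1994) applies whenever $\delta(j)=\delta(j+1)=s\le j$. It states that the forms of degree at most $j$ vanishing on $Z$ generate the saturated, $j$-regular ideal of a reduced curve of degree $s$, possibly with isolated points. This gives (a). Regularity gives $H^1(\mathcal I_W(d))=0$ for $d\ge j-1$, which is (b). If the ambient space is a line, then $W$ is that line and both claims are immediate.

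If $s=0$, then $Z$ is independent in degree $j-1$. Its ideal is therefore $j$-regular and generated in degrees at most $j$ (Eisenbud, 2005, Chapter 4). So $W=Z$, and (a) and (b) hold. ∎

## 3 IDENTIFICATION FROM THE FIRST $k$ ORDER STATISTICS

We begin by writing $k$-equivalence as linear conditions on the multiplicities. From now on, $d=k-1$.

**Theorem 3.** *Two samples of the same size are $k$-equivalent if and only if, for all $x>0$ and all $y_1,\dots,y_d\in[0,x]$,*
$$\sum_i c_i\log S_i(x)=0,\tag{2}$$
$$\sum_i c_i\,\frac{S_i(y_1)\cdots S_i(y_d)}{S_i(x)^d}=0.\tag{3}$$

**Proof.** Fix $x$ and a step function $\varphi=\sum_l a_l\mathbf 1_{(y_l,x]}$ with $0\le y_l\le x$. For a population $S$, put
$$u(S)=\sum_l a_l\left(\frac{S(y_l)}{S(x)}-1\right).$$
Give a variable $X$ the weight $t\varphi(X)$ if $X\le x$, and the weight $1$ otherwise. By independence, the expected product of the weights is
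$$\sum_{j=0}^m t^j\,E\big[\varphi(Y_1)\cdots\varphi(Y_j);\ Y_j\le x<Y_{j+1}\big]=\prod S(x)\big(1+t\,u(S)\big).\tag{4}$$
Here $Y_0=0$, $Y_{m+1}=\infty$, and the product has one factor for each variable.

The coefficients with $j\le d$ depend only on the law of $(Y_1,\dots,Y_k)$. Conversely, by polarization in $\varphi$, the coefficient of $t^j$ determines on every box the symmetrization of the measure
$$\Pr\{(Y_1,\dots,Y_j)\in\cdot\,,\ Y_j\le x<Y_{j+1}\}.$$
Sorting the coordinates recovers the measure itself. For $y_1\le\dots\le y_j\le x$, the difference
$$F_{Y_1,\dots,Y_j}(y_1,\dots,y_j)-F_{Y_1,\dots,Y_{j+1}}(y_1,\dots,y_j,x)$$
is a value of this measure. By induction on $j$, the coefficients with $j\le d$ determine $F_{Y_1,\dots,Y_k}$.

Thus the samples are $k$-equivalent exactly when their products in (4) agree modulo $t^k$ for all $x$ and $\varphi$. Taking logarithms, this means that (2) holds and that $\sum_i c_iu(S_i)^j=0$ for $1\le j\le d$. By (1) and polarization, these last equations say that the weights $c_i$ annihilate every polynomial of degree at most $d$ in the ratios $S_i(y)/S_i(x)$, $y\le x$. This is (3), since the ratio equals $1$ when $y=x$. ∎

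If the $S_i$ lie in a space $V$ whose dual is spanned by the evaluations on $[0,x]$, then (3) reads
$$\sum_i c_i\,\frac{g(S_i)}{S_i(x)^d}=0\qquad\text{for every form $g$ of degree $d$.}\tag{5}$$

**Theorem 4.** *$\kappa(N)\le 2N-1$.*

**Proof.** Let $k=2N-1$, and suppose that $0<n\le2N=d+2$. Restrict the $S_i$ to an interval $[0,x]$ on which they are distinct. By (5), they are not independent in degree $d$. By Theorem 1 they are collinear, so $S_i=S_1+\theta_iB$ on $[0,x]$, with distinct $\theta_i$ and $B\ne0$.

Choose $x'\le x$ with $B(x')\ne0$. The numbers $u_i=1/S_i(x')$ are distinct. By (2) and (3) at $x'$, with each $y_l\in\{0,x'\}$, the weights $c_i$ at the points $u_i$ annihilate $1,u,\dots,u^d$ and $\log u$. By Rolle's theorem, a nonzero combination of these $d+2$ functions has at most $d+1$ positive zeros. They therefore interpolate arbitrary values at the $u_i$. Hence all $c_i=0$, a contradiction. ∎

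For continuous populations, varying $x$ in (5) produces more than one relation, and this halves the bound.

**Theorem 5.** *$\kappa_c(N)\le N$.*

**Proof.** Let $k=N$, and suppose that $0<n\le2d+2$. Group the $S_i$ by their restrictions to $[0,x]$, and call $x$ *balanced* if the $c_i$ sum to zero in every group. The balanced points form a bounded interval containing $0$. Its right endpoint $x_0$ is balanced, because continuous functions that agree on $[0,x_0)$ also agree at $x_0$.

Choose $x_1>x_0$ so that the span of the restrictions to $[0,x]$ has constant dimension for $x_0<x\le x_1$. Restrict all functions to $[0,x_1]$, merge those that coincide by adding their weights, and discard zero weights. The resulting family is nonempty and is still balanced at $x_0$. By the choice of $x_1$, it satisfies (5) for every $x\in(x_0,x_1]$.

The vectors $(S_i(x))_i$, for $x\in(x_0,x_1]$, are not all proportional. Otherwise every ratio $S_i/S_l$ would be constant on $[x_0,x_1]$. Balance provides two members of the family that agree on $[0,x_0]$, and these would then coincide on $[0,x_1]$.

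Consequently (5) gives two relations with nonproportional coefficient vectors $(c_iS_i(x)^{-d})_i$. Eliminating one point leaves a nonzero relation on at most $2d+1$ points. By Theorem 1, some line $L$ contains $d+2$ of the points, so at most $d$ points lie off $L$.

Suppose that $S_i$ lies off $L$. Take a linear form vanishing on $L$, and $d-1$ linear forms whose product vanishes at the other points off $L$, all nonzero at $S_i$. Using their product in (5) gives $c_i=0$. So every point lies on $L$, and $S_i=S_1+\theta_iB$ with distinct $\theta_i$.

Now take $g=\varepsilon_0\varepsilon_x^{d-1}$ in (5). This gives
$$\sum_i\frac{c_i}{1+\theta_i\tau}=0,\qquad \tau=\frac{B(x)}{S_1(x)}.$$
On $(x_0,x_1]$, the function $\tau$ is continuous and nonconstant, so it takes infinitely many values. The rational functions $1/(1+\theta_i\tau)$ are linearly independent. Hence all $c_i=0$, a contradiction. ∎

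The last step used the linear independence of functions with different poles. For analytic populations, a version of this step works on any curve of low degree.

**Theorem 6.** *Let $V$ be a finite-dimensional complex space of analytic functions on $(0,\infty)$, and let $d\ge1$. Let $W\subset\mathbb P(V)$ be an algebraic set of dimension at most one whose curves have total degree at most $d+1$. Assume that every global section of $\mathcal O_W(d)$ is the restriction of a form. If positive functions $S_i\in V$ represent distinct points of $W$ and satisfy (5) for all $x>0$, then all $c_i=0$.*

**Proof.** Let $H_x$ be the hyperplane $\varepsilon_x=0$. A nonzero analytic function has isolated zeros, so a given point of $\mathbb P(V)$ lies on $H_x$ only for isolated values of $x$. Hence there is a nonempty open set of $x$ for which $H_x$ contains no component and no singular point of $W$. For these $x$, Bézout's theorem shows that $H_x\cap W$ has at most $d+1$ points. Choose $x$ in this open set so that the number of points is as large as possible.

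Near a point $p\in H_x\cap W$, parametrize $W$ holomorphically by $z\mapsto v_z\in V$, and put $f(z,\xi)=v_z(\xi)$. Let $\mu_p$ be the multiplicity of the zero of $f(\cdot,x)$ at $p$. For real $\xi$ near $x$, Rouché's theorem gives $\mu_p$ zeros of $f(\cdot,\xi)$ in a small disc. By maximality they coincide. Their common value
$$\rho_p(\xi)=\frac1{2\pi \mathrm i\,\mu_p}\oint z\,\frac{\partial_zf}{f}\,dz$$
is analytic in $\xi$, and
$$f(z,\xi)=(z-\rho_p(\xi))^{\mu_p}\,w(z,\xi)\tag{6}$$
with $w$ analytic and nowhere zero.

The function $\rho_p$ is not constant, since otherwise some $v_z$ would vanish on an interval. After moving $x$ slightly, we may assume that $\rho_p'(x)\ne0$ for every $p\in H_x\cap W$. By (6), the derivative $\partial_\xi^r(f^{-d})$ at $\xi=x$ then has a pole at $p$ of order exactly $\mu_pd+r$.

Let $M_r$ be the space of regular functions on $W\setminus H_x$ with a pole of order at most $\mu_pd+r$ at each $p$. Define $\Lambda(\phi)=\sum_ic_i\phi(S_i)$. We show by induction that $\Lambda$ vanishes on every $M_r$.

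If $\phi\in M_0$, then $\varepsilon_x^d\phi$ is a global section of $\mathcal O_W(d)$. So $\phi=g/\varepsilon_x^d$ for some form $g$, and $\Lambda(\phi)=0$ by (5).

Now let $r\ge1$. For a fixed form $g$ of degree $d$, differentiating (5) $r$ times in $x$ gives
$$\Lambda\big(g\,\partial_x^r(\varepsilon_x^{-d})\big)=0.$$
The function $g\,\partial_x^r(\varepsilon_x^{-d})$ belongs to $M_r$. At each $p$, the coefficient of its pole of order $\mu_pd+r$ is a fixed nonzero multiple of $g(p)$. There are at most $d+1$ points $p$, so by Theorem 1 the values $g(p)$ can be prescribed freely. Thus every element of $M_r$ differs from such a function by an element of $M_{r-1}$, which completes the induction.

Finally, for a form $g$ of any degree $t$, the function $g/\varepsilon_x^t$ lies in some $M_r$. Choosing $g$ to vanish at all the given points except $S_i$ shows that $c_i=0$. ∎

By Theorem 2, any $n$ points lie on such a set $W$ with $d$ of order $\sqrt n$. This gives the main upper bound.

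**Theorem 7.** *Consider two $k$-equivalent samples, the first from at most $N$ analytic populations. They are equal in each of the following cases.*

*(a) The second sample is also from at most $N$ analytic populations, and $k\ge\lfloor\sqrt{8N+1}\rfloor-1$.*

*(b) The second sample is from any number of arbitrary populations, and $k\ge4\sqrt N$.*

**Proof.** (a) Suppose that $0<n\le2N$, and let $V$ be the complex span of the $S_i$. By analyticity, the evaluations on any interval $(0,x]$ span the dual of $V$, so (5) holds for all $x>0$. Apply Theorem 2 to the points $S_i$. It gives $j\le\lfloor\sqrt{8N+1}\rfloor-1\le d+1$. Theorem 6 then gives $c_i=0$ for all $i$, a contradiction.

(b) Let $V$ be the complex span of the populations of the first sample, and apply Theorem 2 to these populations. Then $2j+1\le2\sqrt{4N+1}-1\le4\sqrt N$, so $2j\le d$.

Let $g$ be a real homogeneous polynomial of degree $e\le j$ in finitely many evaluations, and suppose that $g$ vanishes at every population of the first sample. For large $x$, (3) gives
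$$\sum_ic_i\,\frac{g(S_i)^2}{S_i(x)^{2e}}=0.$$
The terms with $c_i>0$ vanish, and the others are nonpositive. So $g(S_i)=0$ for all $i$.

Taking $e=1$ shows that each $S_i$ satisfies every finite linear relation among evaluations that holds on $V$. Since $V$ is finite-dimensional, $S_i\in V$. The forms vanishing on a set of real points are spanned by real forms, so taking $e=j$ shows that each $S_i$ lies on $W$. Theorem 6 applies as in (a). ∎

## 4 SHARPNESS

We now construct unequal samples that are $k$-equivalent. The first construction shows that the order $\sqrt N$ in Theorem 7 cannot be lowered.

**Theorem 8.** *For every $k\ge2$, there are two $k$-equivalent samples with no population in common, one from $k(k-1)$ analytic populations and the other from $k^2$.*

**Proof.** For $p,q\in\{0,\dots,2k-1\}$, put
$$S_{pq}(x)=(1+px)(1+qx)e^{-4kx},\qquad c_{pq}=(-1)^{p+q}\binom{2k-1}{p}\binom{2k-1}{q}(p-q)^{2d}.$$
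Each $S_{pq}$ is a survival function, since its hazard rate is at least $4k-p-q>0$. For $p<q$, put $|c_{pq}|$ variables from $S_{pq}$ into the first sample if $p+q$ is even, and into the second if $p+q$ is odd. There are $k(k-1)$ even pairs and $k^2$ odd pairs.

The array $c_{pq}$ is symmetric with zero diagonal, so we may verify (1)–(3) by summing over all ordered pairs. The difference operator
$$\Delta_pf=\sum_p(-1)^p\binom{2d+1}{p}f(p)$$
annihilates polynomials of degree at most $2d$. Hence $\sum_qc_{pq}=0$ for each $p$, which gives (1) and (2).

For (3), put $R(p)=(1+px)^{-d}\prod_{l=1}^d(1+py_l)$. After canceling the common exponential factor, we must show that
$$\Delta_p\Delta_q\big[(p-q)^{2d}R(p)R(q)\big]=0.$$
Write $x(p-q)=(1+px)-(1+qx)$ and expand the power. Each term is a multiple of
$$\big[(1+px)^{i}R(p)\big]\,\big[(1+qx)^{2d-i}R(q)\big],\qquad 0\le i\le 2d.$$
If $i\ge d$, the first bracket is a polynomial in $p$ of degree at most $2d$, and $\Delta_p$ annihilates it. If $i<d$, then $\Delta_q$ annihilates the second bracket for the same reason. Theorem 3 completes the proof. ∎

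Two more constructions settle the other two thresholds exactly.

**Theorem 9.** *For every $N\ge2$,*
$$\kappa(N)=2N-1,\qquad\kappa_c(N)=N,\qquad\sqrt N<\kappa_a(N)<\sqrt{8N}.$$
*The value $N$ is unchanged if the populations are required to have positive, infinitely differentiable densities.*

**Proof.** The upper bounds follow from Theorems 4, 5 and 7(a). For the lower bounds, a pair of unequal $k$-equivalent samples shows that the threshold exceeds $k$.

*Analytic populations.* For $N\ge4$, use Theorem 8 with $k=\lfloor\sqrt N\rfloor$. For $N=2,3$, the exponential samples with rates $(1,3)$ and $(2,2)$ are $1$-equivalent.

*Smooth populations.* Let $k=N-1$. Take nonzero, nonnegative, infinitely differentiable functions $\varphi$ and $\psi$, supported in $(0,1)$ and $(1,2)$ respectively. For $0\le p\le k$ and $q\in\{0,1\}$, put
$$S_{pq}(x)=(1+p\varphi(x))(1+q\psi(x))e^{-\lambda x},\qquad c_{pq}=(-1)^{p+q}\binom kp.$$
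For large $\lambda$, these are distinct survival functions with positive densities. Each sign occurs $N$ times among the $c_{pq}$.

The row and column sums of $c_{pq}$ vanish, which gives (1) and (2). If $x\le1$, the ratio in (3) does not depend on $q$, so the sum over $q$ vanishes. If $x>1$, then $\varphi(x)=0$ and the ratio is a polynomial in $p$ of degree at most $k-1$, so the sum over $p$ vanishes.

*Arbitrary populations.* Let $k=2N-2$ and $1<u_1<\dots<u_{2N}$. Put $S_i(x)=1$ for $x<1$, and $S_i(x)=e^{1-x}/u_i$ for $x\ge1$. Conditions (1)–(3) become
$$\sum_ic_iu_i^j=0\quad(0\le j\le2N-3),\qquad\sum_ic_i\log u_i=0.$$
As in the proof of Theorem 4, the $2N-1$ functions involved form a Chebyshev system. So there is a real solution $c$ with nonzero entries of alternating sign.

It remains to make $c$ integral. Apart from the equation with $j=0$, there are $2N-2$ equations. Their Jacobian with respect to $u$ has rows proportional to $(c_iu_i^{j-1})_i$, $0\le j\le2N-3$, and so has full rank. By the implicit function theorem, we can replace $c$ by a nearby rational vector with sum zero and adjust $u$ to preserve the equations. A large integer multiple of this vector gives the multiplicities. ∎

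The multiplicities in Theorem 8 grow quickly with $k$. Identification can also fail for samples of polynomial size in which every variable has its own population.

**Theorem 10.** *For every $k\ge2$, there are unequal $k$-equivalent samples of size $O(k^{12}\log^2k)$, each with pairwise distinct analytic populations.*

**Proof.** For a four-element subset $A$ of $\{1,\dots,r\}$, put
$$S_A(x)=e^{-5rx}\prod_{p\in A}(1+px)=e^{-5rx}\sum_{l=0}^4e_l(A)x^l.$$
For a family of such subsets, record how many members contain each $p$, together with the polynomial
$$\sum_A\Big(\sum_{l=0}^4e_l(A)w_l\Big)^d\prod_{p\notin A}(1+px)^d.$$
This polynomial in $w_0,\dots,w_4,x$ has at most $k^5r$ coefficients, each an integer between $0$ and $r^4(r+1)^{rd}$. So there are $2^{O(k^6r^2\log r)}$ possible records, while there are $2^{\binom r4}$ families.

Take $r=\lceil Ck^3\sqrt{\log k}\,\rceil$ with $C$ a large constant. Then two different families have the same record. Their equal counts give (1) and (2). Dividing the polynomials by $\prod_{p=1}^r(1+px)^d$ and polarizing in $w$ gives (3). If necessary, add $k$ common variables from new analytic populations to ensure that $m\ge k$. ∎

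To illustrate Theorem 8, take $k=2$ and divide all multiplicities by $3$. This gives the two samples of size eight in Table 1.

| $(p,q)$ | $(0,2)$ | $(1,3)$ | $(0,1)$ | $(2,3)$ | $(0,3)$ | $(1,2)$ | Total |
|---|---|---|---|---|---|---|---|
| First sample | 4 | 4 | 0 | 0 | 0 | 0 | 8 |
| Second sample | 0 | 0 | 1 | 1 | 3 | 3 | 8 |

*Table 1: Numbers of variables with survival function $(1+px)(1+qx)e^{-8x}$ in two samples that have the same joint distribution of $(Y_1,Y_2)$.*

The example can be checked by hand. Each of the indices $0,1,2,3$ occurs four times in each sample, which gives (2). With $\alpha_p=p/(1+px)$, condition (3) reduces to $4\alpha_1\alpha_3=\alpha_2\alpha_3+3\alpha_1\alpha_2$. After division by $\alpha_1\alpha_2\alpha_3$, this is $4x+2=(x+1)+(3x+1)$.

Geometrically, the six populations correspond to the six lines through pairs of four points in a plane. The pencil of conics through these points is a standard source of products of powers of linear forms with nonisolated critical points; see Cohen et al. (2010) for the general theory. Theorem 8 uses all the chords through $2k$ points of a conic.
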